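# Hub Bottlenecks and the Spectrum of Controlling Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**The energy needed to steer a network of $N$ nodes through $N_D$ drivers has been predicted to grow as $e^{N/N_D}$, with little dependence on the topology. Here we determine the logarithm of this energy, up to polylogarithmic corrections, for sparse random networks with prescribed degrees. We treat damped diffusion with independent uniform link weights on the giant component of the configuration model, assuming a bounded degree moment of order above one and a positive fraction of nodes of minimum degree. For randomly placed drivers the answer is $N/N_D+R$, where $R$ is an explicit function of the degrees that measures how many nodes are trapped behind hubs. We obtain corresponding bounds for a positive fraction of the eigen-energies and for optimally placed drivers. In scale-free networks with dead ends and degree exponent $\gamma>2$, driving 99% of the nodes at random still leaves an energy $\exp(N^{1/(\gamma-1)+o(1)})$. Optimal placement restores the predicted law when $\gamma\ge3$. When $\gamma<3$ there is a range of $N_D$ in which no placement does.**

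The nodes through which a linear network can be controlled are well understood [1], and with generic self-dynamics a single input can suffice [2]. The energy that this control requires is much less understood. Yan *et al.* [3] studied it for the dynamics

$$\dot{\mathbf x}(t)=A\mathbf x(t)+B\mathbf u(t),\tag{1}$$

where $A$ is symmetric and stable and $B$ injects one signal into each of $N_D$ driver nodes. From approximate calculations and numerical tests they proposed the law $\mathcal E_{\max}\sim e^{N/N_D}$ for the most difficult direction. They reported that it holds in scale-free networks and is insensitive to dead ends (nodes of degree one).

The lower bound $e^{cN/N_D}$ is known, since it follows from the decay of Gramian eigenvalues [4–6]. The difficulty is the upper bound. The partitioning strategy of [4] drives the boundaries between clusters, but a sparse random network cannot be cut cheaply into small clusters. Other estimates rest on control chains [7] or concern a single target [8]. Hubs are known to hinder control in stars [9], and identical leaves destroy exact controllability [10]; see [11] for a recent survey. We know of no earlier matching bounds for sparse networks with a general degree distribution.

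We prove such bounds for any number of drivers, from a single node to almost all of them. They contain a second term, which dominates in many scale-free networks. Complete proofs are given in the Supplementary Information (SI) below.

## Control energy

For each $N$ fix degrees $k_1\ge\dots\ge k_N\ge1$ with even sum. We assume the following.

- **(D1)** The fraction of nodes of degree $k$ tends to $p(k)$, and $N^{-1}\sum_i k_i^{1+a_0}$ is bounded for some $a_0>0$.
- **(D2)** $\sum_k k(k-2)p(k)>0$. The sum may be infinite.
- **(D3)** The minimum degree $\kappa=k_N$ is independent of $N$, and $p(\kappa)>0$.

The network is the configuration model: node $i$ has $k_i$ half-links, and these are matched uniformly at random. Parallel links are kept. With probability tending to one (whp) there is a giant component $V$ with $(\zeta+o(1))N$ nodes, $\zeta>0$, and every other component has $o(N)$ nodes [12, Theorems 1 and 14].

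We control $V$, with the weights and self-loops of [3]:

$$-A=L=\delta I+\sum_{e}w_e\,b_eb_e^{\mathsf T}.\tag{2}$$

Here $\delta>0$ is fixed, $b_e=\mathbf e_i-\mathbf e_j$ for the link $e=ij$, and the $w_e$ are independent and uniform on $[0,1]$.

A driver set $S\subset V$ has the Gramian $G_S=\int_0^\infty e^{At}BB^{\mathsf T}e^{At}dt$. The reciprocals of its eigenvalues are the eigen-energies
$$\mathcal E_{\max}=\mathcal E_{(1)}\ge\mathcal E_{(2)}\ge\cdots.$$

To state the results, let $s_H=(k_1+\dots+k_H)/(k_1+\dots+k_N)$ be the share of half-links owned by the $H$ largest nodes. About $Ns_H^\kappa$ nodes of degree $\kappa$ send all their links to these nodes. Unless they are driven directly, they are reached through only $H$ channels, however many drivers sit elsewhere. Each channel then serves at least of order $k_Hs_H^{\kappa-1}$ nodes. This leads to the *bottleneck function*

$$R(m)=\max\{k_Hs_H^{\kappa-1}:\ 1\le H\le N,\ Ns_H^{\kappa}\ge m\},\qquad R=R(0),\tag{3}$$

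with $R(m)=0$ if no $H$ qualifies. For networks with dead ends, $R$ is simply the largest degree.

Throughout, we fix $\zeta'<\zeta$ and allow any $1\le N_D\le\zeta'N$. The constants $c,C>0$ may depend on the family of degree sequences, on $\delta$ and on $\zeta'$, but not on $N$, $N_D$ or $m$.

## Controlling a system through randomly chosen nodes

**Theorem 1.** *Assume (D1)–(D3) and (2). Choose $N_D$ drivers uniformly from $V$, independently of the weights. For any $1\le m\le\zeta N/4$, whp*

$$c\Big[\frac N{N_D}+R(Cm)\Big]-(\log N)^C\le\log\mathcal E_{(m)}\le\Big[\frac N{N_D}+R\Big(\frac m{(\log N)^C}\Big)\Big](\log N)^C.\tag{4}$$

*In particular, whp*

$$c\Big[\frac N{N_D}+R\Big]-(\log N)^C\le\log\mathcal E_{\max}\le\Big[\frac N{N_D}+R\Big](\log N)^C.\tag{5}$$

At this precision there are therefore only two obstacles to control: too few drivers, and nodes trapped behind hubs. Adding random drivers lowers $\log\mathcal E_{\max}$ until $N_D\approx N/R$, after which it saturates.

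If the second moment of the degrees is bounded, the configuration model is simple with probability bounded away from zero [13]. Our results then hold also for uniformly random simple graphs with the given degrees. This covers the giant component of an Erdős–Rényi network of fixed mean degree above one. There $R=O(\log N)$, so the law of [3] holds for all $N_D$ up to the logarithmic corrections in (5).

The upper bound comes from splitting the spectrum of $L$ into narrow windows. Every state in one window, even a localized one, produces a quasi-polynomially large signal at a positive fraction of the nodes (SI Sec. V). Random drivers therefore see all states of a window once they sufficiently outnumber its eigenvalues. Separating the windows from each other costs an energy exponential in their inverse width (SI Sec. VI).

## Controlling a system through optimally chosen nodes

Let $\mathcal E^*_{\max}$ be the smallest value of $\mathcal E_{\max}$ over all sets of $N_D$ drivers, chosen with full knowledge of the graph and the weights.

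**Theorem 2.** *Assume (D1)–(D3) and (2). Whp*

$$c\Big[\frac N{N_D}+R(CN_D)\Big]-(\log N)^C\le\log\mathcal E^*_{\max}\le\Big[\frac N{N_D}+R\Big(\frac{N_D}{(\log N)^C}\Big)\Big](\log N)^C.\tag{6}$$

Good placement thus removes a bottleneck essentially only when there are enough drivers to actuate the trapped nodes one by one.

## Controlling a scale-free network

Suppose that, in addition to (D1)–(D3), $k_i\asymp(N/i)^{1/(\gamma-1)}$ with $\gamma>2$. Then $s_H\asymp(H/N)^{(\gamma-2)/(\gamma-1)}$. Setting

$$\beta=1-\kappa\,\frac{\gamma-2}{\gamma-1},\tag{7}$$

we get $k_Hs_H^{\kappa-1}\asymp(N/H)^\beta$ and $Ns_H^\kappa\asymp N(H/N)^{1-\beta}$. Hence $R$ is bounded if $\beta\le0$. If $\beta>0$, then
$$R(m)\asymp\min\{N^\beta,(N/m)^{\beta/(1-\beta)}\}\qquad(m\le N).$$
Theorems 1 and 2 give the three phases of Table 1.

**Table 1: $\log\mathcal E_{\max}$ in scale-free networks, up to polylogarithmic factors and additive terms**

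| Phase | Random drivers | Optimal drivers |
|---|---|---|
| $\beta\le0$ | $N/N_D$ | $N/N_D$ |
| $0<\beta\le\frac12$ | $N/N_D+N^\beta$ | $N/N_D$ |
| $\beta>\frac12$ | $N/N_D+N^\beta$ | $N/N_D+\min\{N^\beta,(N/N_D)^{\beta/(1-\beta)}\}$ |

The two transitions lie at $\gamma=2+1/(\kappa-1)$ and $\gamma=2+1/(2\kappa-1)$.

With dead ends we have $\kappa=1$ and $\beta=1/(\gamma-1)$, so the first phase is absent. For random drivers the law $e^{N/N_D}$ then fails at every $\gamma$, as soon as $N_D$ exceeds $N^{(\gamma-2)/(\gamma-1)}$ by a power of $N$. For $\gamma<3$ it fails for every placement when $N_D=N^\alpha$ with $1-\beta<\alpha<1$.

Theorem 1 also describes the tail of the spectrum. Let $\beta>0$ and drive a fixed fraction of the nodes at random. For $m=N^\nu$ with $\beta<\nu<1$,

$$\log\mathcal E_{(m)}=(N/m)^{\beta/(1-\beta)+o(1)}.\tag{8}$$

When all nodes are driven, the eigen-energies follow a power law [3]. Under partial control, a power law appears in their logarithms.

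## Implications for observing a network

Since $A$ is symmetric, $G_S$ is also the observability Gramian for sensors placed at $S$. With unit white measurement noise and an infinite observation time, the maximum-likelihood estimate of the initial state has covariance $G_S^{-1}$ [3]. Equations (4)–(8) therefore hold for the principal variances of the estimation error, with the number of sensors in place of $N_D$.

## Conclusion and discussion

In the model considered here, the degree sequence determines the scale of the control energy through the single function $R(m)$. This supports the view of [3] that degrees are the decisive structural feature. It also shows that the minimum degree and the tail of the distribution act together, and that dead ends can change the answer drastically.

We have not tried to optimize the powers of $\log N$. Our bounds do not identify the constant in the exponent or the bands seen in [3]. When $N/N_D+R$ is polylogarithmic, they say only that the energy is at most quasi-polynomial. Directed and degree-correlated networks are not covered.

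## Supplementary Information

### I. Conventions

We take $N$ large and put $\ell=\lceil(\log N)^2\rceil$. The volume of a node set is $\operatorname{vol}Y=\sum_{i\in Y}k_i$. Assumption (D1) gives $k_1\le N^{1-c}$ and the following property.

**(U)** For every $\varepsilon>0$ there are $D$ and $c>0$ such that the nodes of degree above $D$ have total volume at most $\varepsilon N$, and so does any set of at most $cN$ nodes.

The spectrum of $L$ lies in $[\delta,\delta+N]$. Whp all weights exceed $N^{-2}$. We write $L_Y$ for a principal submatrix and $x_Y$ for the restriction of a vector.

Define the seminorm
$$\|x\|_S^2=x^{\mathsf T}G_Sx=\sum_{j\in S}\int_0^\infty(e^{-tL}x)_j^2\,dt,$$
and write $\|x\|_j$ when $S=\{j\}$. Clearly $\|e^{-tL}x\|_S\le\|x\|_S$. For $\lambda>0$ let
$$M=\lambda(\lambda+L)^{-1}=\int_0^\infty\lambda e^{-\lambda t}e^{-tL}dt.$$
The bound $L\ge\delta$, the triangle inequality and the Cauchy–Schwarz inequality give, respectively,

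$$\|x\|_S\le\frac{\|x\|}{\sqrt{2\delta}},\qquad\|Mx\|_S\le\|x\|_S,\qquad|(Mx)_j|\le\sqrt\lambda\,\|x\|_j.\tag{S1}$$

### II. Structure of the random graph

Components of a node set always refer to the induced subgraph. A connected set is *small* if its volume is below $\ell$, and *large* otherwise. A nonempty set is *bulky* if all its components are large.

Put $\operatorname{ex}Y=\operatorname{vol}Y-2|Y|$. A *private neighbour* of $Y$ is a node outside $Y$ joined to $Y$ by exactly one link. Let $g_D(Y)$ count the private neighbours of degree at most $D$. The next lemma is in the spirit of the expansion estimates for connected sets in [14].

**Lemma 1.** *There is $c_0\in(0,1)$ with the following property. For every $\varepsilon>0$ there are $D$ and $c_1>0$ such that whp every bulky $Y$ with $\operatorname{vol}Y\le c_1N$ satisfies*
$$\operatorname{ex}Y\ge c_0\operatorname{vol}Y,\qquad g_D(Y)\ge\operatorname{ex}Y-\varepsilon\operatorname{vol}Y.$$

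*Proof.* Fix $\ell\le v\le c_1N$, a set of at most $v/\ell$ roots, and $T\subset\{1,\dots,v\}$. Declare the roots accepted. At each step, match the first unmatched half-link of an accepted node. If it reaches a new node and the step number lies in $T$, accept that node. Stop after $v$ steps, or when no such half-link remains.

Every bulky $Y$ of volume $v$ arises in this way, with one root in each component, with $T$ the set of accepting steps, and with all half-links of $Y$ matched. There are $e^{o(v)}$ choices of roots. In particular, a given graph has at most $3^v$ bulky sets of volume $v$.

*Second inequality.* Call a step bad if it reaches a node met before or a node of degree above $D$. By (U), its conditional probability is at most a number $\pi$ that can be made arbitrarily small through $D$ and $c_1$. So at least $\varepsilon v/2$ steps are bad with probability at most $2^v\pi^{\varepsilon v/2}\le8^{-v}$. A union bound excludes this for all choices.

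At least $\operatorname{ex}Y$ half-links of $Y$ are not used in accepting steps. Each leads to a private neighbour of degree at most $D$, with at most two exceptions per bad step. This proves the inequality.

*First inequality.* By additivity we may take $Y$ connected. Suppose $\operatorname{ex}Y<c_0v$. Then $|T|=|Y|-1\ge v/3$, and there are at most $\operatorname{ex}Y+2\le2c_0v$ other steps. This leaves at most $e^{\eta v}$ choices of $T$, where $\eta\to0$ as $c_0\to0$.

Let $\xi_t=\min(k,D')-2$ if step $t$ reaches a new node of degree $k$, and $\xi_t=-1$ otherwise. By (D2) and (U), for a large constant $D'$ and small $c_1$, the conditional mean of $\xi_t$ is at least a constant $\mu>0$. After the process stops, set $\xi_t=\mu$.

The set $Y$ would give $\sum_{t\in T}\xi_t\le\operatorname{ex}Y+1\le2c_0v$. If $c_0<\mu/12$, Azuma's inequality bounds the probability of this by $e^{-c'v}$, with $c'$ independent of $c_0$. Choose $c_0$ so that $\eta<c'/2$ and take a union bound. ∎

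Call nodes of degree at least $\ell$ *hubs*. Lemma 1 with $\varepsilon=c_0/2$ has two consequences.

First, no component of the whole graph has volume in $[\ell,c_1N]$. By (U) and the uniqueness of the giant component, all hubs lie in $V$.

Second, each $Y\subset V$ of volume at most $c_1N$ has at least $\operatorname{vol}Y/\ell$ outgoing links. Indeed, each small component of $Y$ has one, and the lemma applies to the large components.

The higher-order Cheeger inequality [15, Theorem 1.1] states that a weighted graph contains $t$ disjoint nonempty sets, each of conductance at most $Ct^2\sqrt{\nu_t}$. Here $\nu_t$ is the $t$-th smallest eigenvalue of the normalized Laplacian. For a large constant $t=t_0$, one of these sets has volume at most $c_1N$, so $\nu_{t_0}\ge c\ell^{-2}$. Since degrees are at least one,

$$L^{\circ}=\sum_eb_eb_e^{\mathsf T}\ \text{ has fewer than }t_0\text{ eigenvalues below }c\ell^{-2}.\tag{S2}$$

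A *pocket* is a small subset of $V$ all of whose neighbours are hubs. Pockets are components of the graph with the hubs removed, so no link meets two of them.

A hub has *class* $a$ if its degree lies in $[2^a,2^{a+1})$. The class of a pocket is the smallest class among its neighbours. Let $H_a$ be the number of nodes of degree at least $2^a$, and put $r_a=k_{H_a}s_{H_a}^{\kappa-1}$.

**Lemma 2.** *Whp every hub of class $a$ is adjacent to at most $\ell^\kappa(1+r_a)$ pockets of class $a$.*

*Proof.* For $\kappa=1$ the degree of the hub is at most $2r_a$, which suffices. Let $\kappa\ge2$ and fix a hub $h$ of class $a$.

Match its unmatched half-links in turn. When one reaches a new non-hub, explore onwards from there without passing through hubs. Abandon this exploration if the non-hubs found reach volume $\ell$, or if it meets a non-hub from an earlier exploration. Each exploration takes at most $\ell$ steps, so $o(N)$ half-links are used in all. Each pocket adjacent to $h$ is fully revealed by the first exploration that enters it.

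If such a pocket $X$ is a tree, it has at least $(\kappa-2)|X|+2\ge\kappa$ outgoing links. For it to have class $a$, at least $\kappa-1$ steps must hit nodes of degree at least $2^a$. This has conditional probability at most $(2\ell s_{H_a})^{\kappa-1}$. If $X$ is not a tree, some step hits a non-hub of the same exploration, which has conditional probability at most $2\ell^2/N$.

The number of these pockets is therefore dominated by a binomial variable of mean at most $C\ell^{\kappa-1}r_a+1$. By the Chernoff bound it exceeds $\ell^\kappa(1+r_a)$ with probability at most $e^{-\ell}$. Sum over $h$. ∎

### III. Lower bounds

We use a standard decay estimate [4, 5]. Let $Q$ be symmetric on an $n$-dimensional space, with spectrum in a fixed interval $[\delta,\Lambda]$. Let $O$ be a linear map from this space to $\mathbb R^H$. Expanding in eigenvectors gives
$$\int_0^\infty\|Oe^{-tQ}x\|^2dt=2\sum_{r\ge0}\Big\|O(Q+1)^{-1}\Big(\frac{Q-1}{Q+1}\Big)^rx\Big\|^2.$$
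The first $\lfloor n/2H\rfloor$ terms vanish on a subspace of dimension at least $n/2$. On that subspace,

$$\int_0^\infty\|Oe^{-tQ}x\|^2dt\le C\|O\|^2e^{-cn/H}\|x\|^2.\tag{S3}$$

**Too few drivers.** Since $\operatorname{tr}L\le CN$, at least three quarters of the eigenvalues of $L$ lie below a constant $\Lambda$. Apply (S3) to their spectral subspace, with $O$ the restriction to $S$. For every driver set and every $m\le\zeta N/4$ we get $\log\mathcal E_{(m)}\ge cN/N_D-C$.

**Trapped nodes.** Let $H$ attain $R(C_0m)$, where $C_0$ is a large constant, and put $s=s_H$. We may assume $R(C_0m)\ge\ell$, since otherwise the additive error absorbs this term. The $H$ largest nodes are then hubs, and
$$Ns^\kappa\ge cHk_Hs^{\kappa-1}=cH\,R(C_0m)\to\infty.$$

Let $X_0$ consist of the nodes of degree $\kappa$ whose links all go to these hubs. We claim that $|X_0|\ge cNs^\kappa$ whp. For $\epsilon N$ rounds, with $\epsilon$ a small constant, pick an untouched node of degree $\kappa$ and match its half-links. This is possible by (D3). Each match hits one of the $H$ hubs with conditional probability at most $2s$, so whp at most a quarter of their half-links get used. As long as this holds, each round yields a node of $X_0$ with conditional probability at least $(s/2)^\kappa$. The claim follows.

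Put $X=X_0\setminus S$. For random drivers, $|X|\ge c|X_0|$ whp, because $N_D\le\zeta'N$. For Theorem 2 we choose $H$ with $N_D$ in place of $m$. Then $|X_0|\ge2N_D$, so $|X|\ge|X_0|/2$ for every $S$.

The matrix $L_X$ is diagonal, with entries in $[\delta,\delta+\kappa]$. Let $O$ be the block of $L$ from $X$ to the $H$ hubs, so $\|O\|\le CN$. For $x$ supported on $X$, the function $z(t)=e^{-tL_X}x$ satisfies $\dot z=-Lz+Oz$. Hence
$$z(t)-e^{-tL}x=\int_0^te^{-(t-t')L}Oz(t')\,dt'.$$
Since $z$ vanishes on $S$, Young's inequality gives $\|x\|_S\le\delta^{-1}\|Oz\|_{L^2}$.

By (S3), at least $|X|/2$ eigen-energies have logarithm at least
$$c|X|/H-C\log N\ge cR(C_0m)-C\log N.$$
For large $C_0$ we have $|X|/2\ge m$. This proves the lower bounds in (4) and (6).

Finally, $Ns_H^\kappa\ge ck_Hs_H^{\kappa-1}$ for all $H$, so $R(C)=R$ unless $R$ is below a constant. Thus (4) implies (5).

### IV. Consequences of the random weights

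From now on, fix a graph with the properties of Sec. II. We use spectral averaging [16]. If $(\mu_i,v_i)$ are orthonormal eigenpairs of $Q_0+wbb^{\mathsf T}$, with $Q_0$ symmetric, then for measurable $\varphi\ge0$,

$$\int_{\mathbb R}\sum_i(b\cdot v_i)^2\varphi(\mu_i)\,dw\le\int_{\mathbb R}\varphi(z)\,dz.\tag{S4}$$

We also need an elementary bound. Let $Y\subseteq V$ be connected with $n$ nodes, and let $v$ be a unit vector supported on $Y$. If $Y=V$, assume that $v$ is orthogonal to the constants. Then

$$\sum_e(b_e\cdot v)^2\ge n^{-2}.\tag{S5}$$

Indeed, some entry has modulus at least $n^{-1/2}$. A path of at most $n$ links joins it to an entry that is zero or of opposite sign, and Cauchy–Schwarz along this path gives (S5).

#### A. Control through a single node

**Lemma 3.** *Let $Y\subseteq V$ be connected with $n$ nodes, let $h\in Y$, and let $0<\tau<1$. Outside an event of probability $\tau$, the following holds whenever all weights exceed $N^{-2}$. For each $u\in Y$ we have $\mathbf e_u=q(L_Y)\mathbf e_h$, for some polynomial $q$ of degree below $n$ whose coefficients have modulus at most $(N/\tau)^{Cn}$.*

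*Proof.* Let $Q=L_Y-\delta$, with characteristic polynomial $\chi$ and eigenpairs $(\mu_i,v_i)$. Put $\gamma_i=v_i(h)\chi'(\mu_i)$. Since
$$\gamma_iv_i=\prod_{l\ne i}(Q-\mu_l)\,\mathbf e_h,$$
it suffices to show that $|\gamma_i|\ge(\tau/N)^{Cn}$ for all $i$.

For each link $e$ that meets $Y$ and is not a loop, restrict $b_e$ to $Y$ and define
$$P_e(z)=\mathbf e_h^{\mathsf T}\operatorname{adj}(z-Q)\,b_e.$$
This is a polynomial in $z$ and the weights, with integer coefficients and total degree below $n$. It has three properties.

- It does not depend on $w_e$. This follows from Cramer's rule, because changing $w_e$ adds multiples of $b_e$ to the columns of $z-Q$.
- It is not identically zero. Give weight one to a shortest path in $Y$ from $h$ to the nearest endpoint $u$ of $e$, and weight zero to all other links. Then $\mathbf e_h^{\mathsf T}(z-Q)^{-1}b_e=\pm(z-Q)^{-1}_{hu}\not\equiv0$.
- $|P_e(\mu_i)|\le2|\gamma_i|$, because $\operatorname{adj}(\mu_i-Q)=\chi'(\mu_i)v_iv_i^{\mathsf T}$.

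Let $P$ be a nonzero integer polynomial of total degree at most $n$, in independent variables with densities at most one. Then
$$\mathbb P(|P|<\epsilon^n)\le2n\epsilon\qquad(0<\epsilon\le1).$$
To see this, pass to the leading coefficient in one variable after another, ending at a nonzero integer. A polynomial of degree $d$ in one variable is at least $\epsilon^d$ times its leading coefficient in modulus, unless the variable lies within $\epsilon$ of a root. The successive degrees sum to at most $n$.

Apply (S4) in $w_e$, with $\varphi$ the indicator of $\{z\in[0,N]:|P_e(z)|<\epsilon^n\}$. Average over the other weights, using the last bound with $z$ uniform on $[0,N]$, and sum over $e$. It follows that some eigenvector satisfying (S5) has $2|\gamma_i|<\epsilon^n$ with probability at most $N^2\cdot CN\cdot2Nn\epsilon\le N^6\epsilon$. Take $\epsilon=\tau/N^6$.

The only remaining eigenvector is the constant one, when $Y=V$. By (S5) all other eigenvalues are at least $N^{-4}$, so it has $|\gamma_i|\ge N^{-5n}$. ∎

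Take $Y=V$, $\tau=1/N$ and $h$ a driver, and put $M=(1+L)^{-1}$. Each coordinate of $M^Nx$ has the form $(q(L)M^Nx)_h$. Since $LM=1-M$, (S1) bounds it by $N^{CN}\|x\|_h$. On the other hand, $\|M^Nx\|\ge N^{-CN}\|x\|$. Thus whp
$$\log\mathcal E_{\max}\le CN\log N.$$
This proves the upper bound in (4) for $N_D<\ell^2$. **Until the proof of Theorem 2 we assume $N_D\ge\ell^2$.**

We also apply Lemma 3 with $\tau=N^{-2\ell^2}$ to all pairs $(Y,h)$ with $|Y|\le\ell^2+1$. Whp it holds for all of them, with coefficients at most $\exp(C\ell^4\log N)$.

#### B. Spectral windows

Set
$$m'=m\,\ell^{-\kappa-13},\qquad\Theta=\frac N{N_D}+R(m'),\qquad\omega=\frac{\ell^{-\kappa-5}}{\Theta}.$$

Call class $a$, and its pockets, *exceptional* if $r_a>1+R(m')$. By (3), such a class has $Ns_{H_a}^\kappa<m'$, and hence $H_ar_a\le Cm'$. There are $O(\log N)$ classes, so Lemma 2 gives

$$\#\{\text{exceptional pockets}\}\le\ell^{\kappa+1}m'.\tag{S6}$$

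The *centres* are the numbers $\lambda=\delta(1+\omega/4)^i\le\delta+N$, for $i\ge0$. There are at most $N^2$ of them. Let $\Pi_\lambda$ be the spectral projection of $L$ onto the window $[\lambda(1-\omega),\lambda(1+\omega)]$, and let $n_\lambda$ be its rank. A small set $X$ is *resonant* at $\lambda$ if $L_X$ has an eigenvalue within $2\omega\lambda$ of $\lambda$.

**Lemma 4.** *Fix $\varepsilon>0$. Whp the following hold at every centre.*

1. *$n_\lambda\le2N_D/\ell$.*
2. *Inside any bulky $Y\subset V$, a family of disjoint, pairwise non-adjacent resonant sets has at most $\varepsilon\operatorname{vol}Y$ members.*
3. *A hub of non-exceptional class $a$ is adjacent to at most $\ell$ resonant pockets of class $a$.*

*Proof.* For part 1, use (S2) when $\lambda<4\delta$, and $L^\circ\ge L-\delta$ otherwise. In both cases
$$n_\lambda-t_0\le C\ell^2\lambda^{-1}\operatorname{tr}(\Pi_\lambda L^\circ)=C\ell^2\lambda^{-1}\sum_eb_e^{\mathsf T}\Pi_\lambda b_e.$$

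We now use the resampling idea of [17]. Let $n_\lambda^{(e)}$ be the rank after $w_e$ is replaced by an independent copy. Interlacing gives $n_\lambda\le n_\lambda^{(e)}+1$. Multiply the last display by $\exp n_\lambda$, bound this factor by $\exp(n_\lambda^{(e)}+1)$ in the term indexed by $e$, and integrate over $w_e$ using (S4). We obtain
$$\mathbb E[(n_\lambda-t_0)\exp n_\lambda]\le C\ell^2N\omega\;\mathbb E\exp n_\lambda.$$
Jensen's inequality for $y\log y$ then gives $\log\mathbb E\exp n_\lambda\le t_0+C\ell^2N\omega$. Since $N\omega\le N_D\ell^{-6}$ and $N_D\ge\ell^2$, part 1 fails at a given centre with probability at most $e^{-\ell}$.

A small set can be resonant only if $\lambda\le C\ell$. By (S4) and (S5), it is resonant with probability at most
$$\pi=C\ell^4\omega=\frac C{\ell^{\kappa+1}\Theta}.$$
These events are independent for disjoint, non-adjacent sets, because they involve different links.

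In part 2 there are at most $3^v$ sets $Y$ of volume $v$. Each contains at most $2^v$ families, since a family is determined by its union. The failure probability is at most $\sum_{v\ge\ell}6^v\pi^{\varepsilon v}\le e^{-\ell}$.

In part 3, Lemma 2 leaves at most $2\ell^\kappa\Theta$ pockets. The expected number of resonant ones is below one, so the failure probability is at most $e^{-\ell}$ per hub. A union bound over hubs and centres completes the proof. ∎

### V. States in a narrow window are visible at many nodes

Fix weights with the properties of Sec. IV, and fix a centre $\lambda$. Put $M=\lambda(\lambda+L)^{-1}$, $Z=(L-\lambda)/(\omega\lambda)$ and $n=\ell^8$.

Let $F_\lambda$ be the space of vectors $x$ in the range of $\Pi_\lambda$ such that $Z^rM^{n+1}x$ vanishes on every resonant exceptional pocket, for all $0\le r\le n$. When $m=1$ there are no exceptional pockets, by (S6), and $F_\lambda$ is the whole range.

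**Proposition 5.** *Let $\theta=\exp(-\ell^9)$. There is $c_2>0$ such that every unit vector $x\in F_\lambda$ has $\|x\|_j\ge\theta$ at no fewer than $c_2N$ nodes $j$.*

Rule (a) below is a quantitative form of zero forcing [18]. The strategy of using unique neighbours to spread a near-kernel vector, and then adding random rows one at a time, is borrowed from sparse random matrix theory [19].

*Proof.* Let $y=M^{n+1}x/\|M^{n+1}x\|$. Then $\|Z^ry\|\le1$ for all $r\ge0$. Call node $j$ *quiet at step $i$* if
$$|(Z^ry)_j|\le\eta_i:=2^{-\ell^7}e^{i\ell^5}\qquad\text{for all }0\le r\le n-i\ell^7.$$
A quiet node remains quiet at later steps. Since $\eta_\ell<1/N$, not all nodes can be quiet at step $\ell$.

**Three propagation rules.** Suppose that all nodes outside a set $U$ are quiet at step $i<\ell$. Then the following are quiet at step $i+1$:

- **(a)** a node $u$ that is the only neighbour in $U$ of some $j\notin U$;
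- **(b)** every small component $X$ of $U$ that is not resonant;
- **(c)** all components of $U$ adjacent to a node $h\notin U$, provided they have at most $\ell^2$ nodes in total.

To prove these rules, let $z=Z^ry$ with $r\le n-(i+1)\ell^7$, and recall that $L=\lambda(1+\omega Z)$.

For (a), solve the equation for $(Lz)_j$ for $z_u$. Since $|L_{ju}|\ge N^{-2}$, we get $|z_u|\le N^C\eta_i$.

For (b), we have
$$(L_X-\lambda)z_X=\omega\lambda(Zz)_X-L_{X,X^c}z_{X^c},\qquad\|(L_X-\lambda)^{-1}\|\le\frac1{2\omega\lambda}.$$
All neighbours of $X$ are quiet, so $\|z_X\|\le\frac12\|(Zz)_X\|+N^C\eta_i$. Iterating $\ell^7$ times gives $\|z_X\|\le2^{-\ell^7}+2N^C\eta_i$.

For (c), let $Y$ consist of $h$ and these components. All neighbours of $Y$ are quiet, and
$$(L^dz)_Y=L_Y^dz_Y+\sum_{l<d}L_Y^{d-1-l}L_{Y,Y^c}(L^lz)_{Y^c}.$$
Taking the entry at $h$ gives $|(L_Y^dz_Y)_h|\le N^{C\ell^2}\eta_i$ for $d\le\ell^2$. Lemma 3 then yields $|z_u|\le\exp(C\ell^4\log N)\eta_i$ for all $u\in Y$.

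In all three cases the bound is below $\eta_{i+1}$.

Now let $U$ be the set of nodes that are not quiet at step 0. Suppose that $\operatorname{vol}U\le c_3N$ for a sufficiently small constant $c_3$. We will remove all nodes from $U$ in $O(\log N)$ steps, which is a contradiction.

**Removing the large components.** Let $W$ be the union of the large components of the current $U$, and suppose that $v=\operatorname{vol}W>0$. Lemma 1 with $\varepsilon=c_0/2$ provides a constant $D_1$ and a set $J$ of private neighbours of $W$, of degree at most $D_1$, with $c_0v/2\le|J|\le v$. These nodes lie outside $U$.

Put $C_1=2(1+D_1)/c_0$ and $\varepsilon=c_0/(8C_1)$. We use Lemmas 1 and 4 with this $\varepsilon$, and denote the resulting degree bound by $D_2$.

In one step, apply (b) wherever possible, and apply (c) wherever possible at nodes with no neighbour in $W$. Let $\mathcal X$ be the family of surviving small components adjacent to $J$. They are all resonant. Let $f$ be the number of links between them and $J$. We show that $f$ is small.

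Put $Y_0=W\cup J$ and $Y=Y_0\cup\bigcup\mathcal X$. The set $Y$ is bulky and has volume at most $(1+D_1)c_3N$, so Lemma 1 applies to it.

No private neighbour of $Y$ of degree at most $D_2$ is attached to a member of $\mathcal X$. Such a node would lie outside $U$, have no neighbour in $W$, and touch components with at most $D_2\ell\le\ell^2$ nodes in total. Rule (c) would have removed them. Hence all these private neighbours are attached to $Y_0$, and
$$\tfrac{c_0}2\operatorname{vol}Y\le g_{D_2}(Y)\le\operatorname{vol}Y_0\le(1+D_1)v.$$
Thus $\operatorname{vol}Y\le C_1v$, and Lemma 4(2) gives $|\mathcal X|\le\varepsilon C_1v$.

The set $Y_0$ has at most $v/\ell$ components, so it contains at least $|Y_0|-v/\ell$ links. Counting its remaining half-links gives
$$g_{D_2}(Y)\le\operatorname{ex}Y_0+2v/\ell-f.$$
A connected set $X$ with $f_X$ links to $J$ has $\operatorname{ex}X\ge f_X-2$. So Lemma 1 gives
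$$g_{D_2}(Y)\ge\operatorname{ex}Y_0+f-2|\mathcal X|-\varepsilon C_1v.$$
Comparing the two bounds,
$$f\le|\mathcal X|+v/\ell+\tfrac12\varepsilon C_1v\le2\varepsilon C_1v=c_0v/4.$$

At least $c_0v/4$ nodes of $J$ therefore have exactly one neighbour left in $U$. In a second step, rule (a) removes these neighbours from $W$. Their total volume is at least $c_0v/4$. Every two steps thus shrink the volume of the large components by a factor $1-c_0/4$, and after $O(\log N)$ steps none is left.

**Removing the small components.** All components are now small. In one step, rule (c) removes those with a non-hub neighbour, and rule (b) removes those that are not resonant. Only resonant pockets remain. None of them is exceptional, since resonant exceptional pockets were quiet at step 0 by the definition of $F_\lambda$.

Treat the classes in increasing order, one step each. A remaining pocket of class $a$ has a neighbour $h$ of class $a$. Every pocket adjacent to $h$ has class at most $a$, and the lower classes are gone. By Lemma 4(3), at most $\ell$ remaining pockets are adjacent to $h$, so rule (c) removes them. After $O(\log N)$ steps, $U$ is empty.

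**Conclusion.** The original set $U$ must therefore have volume above $c_3N$. By (U), $|U|\ge c_2N$.

We have $\|M^{n+1}x\|\ge3^{-n-1}$ and $MZ=(1-2M)/\omega$. So (S1) gives, for $r\le n$,
$$|(Z^ry)_j|\le3^{n+1}(3/\omega)^n\sqrt\lambda\,\|x\|_j\le\exp(C\ell^8\log N)\,\|x\|_j.$$
For $j\in U$ the left side exceeds $2^{-\ell^7}$ for some $r$. Hence $\|x\|_j\ge\theta$. ∎

### VI. Upper bounds

#### A. Random drivers see each window

We claim that whp

$$\|x\|_S\ge\theta^3\|x\|\qquad\text{for all centres }\lambda\text{ and all }x\in F_\lambda.\tag{S7}$$

The random set $S$ can be coupled to contain $N_D$ independent uniform draws $j_1,\dots,j_{N_D}$ from $V$. On $F_\lambda$ consider the quadratic forms
$$\Gamma_i=\theta^4I+G_{\{j_1\}}+\dots+G_{\{j_i\}}.$$
They increase with $i$, and their eigenvalues lie in $[\theta^4,\theta^{-1}]$.

Suppose that $x^{\mathsf T}\Gamma_ix\le2\theta^4$ for some unit $x\in F_\lambda$. By Proposition 5, the next draw satisfies $\|x\|_{j_{i+1}}\ge\theta$ with probability at least $c_2$. In that case
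$$\frac{\det\Gamma_{i+1}}{\det\Gamma_i}\ge1+\frac{\theta^2}{2\theta^4}\ge\theta^{-1}.$$
This can happen at most $5\dim F_\lambda\le10N_D/\ell$ times, by Lemma 4(1).

If $\Gamma_{N_D}$ has an eigenvalue at most $2\theta^4$, then so does every earlier $\Gamma_i$. The probability of this event is therefore at most
$$\mathbb P\big(\mathrm{Bin}(N_D,c_2)\le10N_D/\ell\big)\le e^{-c\ell^2}.$$
Otherwise, allowing for repeated draws, $\|x\|_S^2\ge\theta^4\|x\|^2/N$ on $F_\lambda$. A union bound over the centres proves (S7).

#### B. Proof of Theorem 1

Let $\rho=\omega/3$ and $d=\lceil\ell^{10}/\rho\rceil$. For each centre define the filter
$$\Phi_\lambda=T_d(1+\rho^2-u^2),\qquad u=\frac{L-\lambda}{L+\lambda}=1-2M,$$
where $T_d$ is the Chebyshev polynomial. It has three properties.

- At eigenvalues outside the window, $\rho\le|u|\le1$, so $|\Phi_\lambda|\le1$.
- At eigenvalues within $\omega\lambda/4$ of $\lambda$, we have $|u|\le\rho/2$. The argument of $T_d$ is then at least $\cosh\rho$, so $\Phi_\lambda\ge\frac12e^{\ell^{10}}$.
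- By (S1), the operator $1+\rho^2-u^2$ increases $\|\cdot\|_S$ by a factor at most 11. The Chebyshev recurrence then gives $\|\Phi_\lambda x\|_S\le23^d\|x\|_S$.

Let $\mathcal F$ be the space of all $x$ such that $\Pi_\lambda\Phi_\lambda x\in F_\lambda$ at every centre. A pocket has fewer than $\ell$ nodes, and it is resonant at no more than $C\ell$ centres. By (S6),
$$\operatorname{codim}\mathcal F\le(\ell^8+1)\cdot\ell\cdot C\ell\cdot\ell^{\kappa+1}m'<m.$$

Take a unit vector $x\in\mathcal F$. There are at most $N^2$ centres, so for one of them the spectral component of $x$ within $\omega\lambda/4$ of $\lambda$ has norm at least $1/N$. For this centre,
$$\|\Pi_\lambda\Phi_\lambda x\|\ge\frac{e^{\ell^{10}}}{2N},\qquad\|(1-\Pi_\lambda)\Phi_\lambda x\|\le1.$$
By (S7) and (S1),
$$23^d\|x\|_S\ge\|\Phi_\lambda x\|_S\ge\frac{\theta^3e^{\ell^{10}}}{2N}-\frac1{\sqrt{2\delta}}\ge1.$$
The min–max principle now gives
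$$\log\mathcal E_{(m)}\le2d\log23\le C\ell^{\kappa+15}\Big[\frac N{N_D}+R(m')\Big].$$
Together with Secs. III and IV A, this proves Theorem 1. ∎

#### C. Proof of Theorem 2

The lower bound was proved in Sec. III. For $N_D=1$ the upper bound follows from (5), since $R\le N$.

Otherwise let $S$ consist of $\lfloor N_D/2\rfloor$ random drivers. Apply Theorem 1 with $m=\min\{\lfloor N_D/2\rfloor,\lfloor\zeta N/4\rfloor\}\ge N_D/5$. Let $\mathcal W$ be the span of the $m-1$ lowest eigenvectors of $G_S$. We add $m-1$ drivers that see $\mathcal W$, using the maximal-volume principle [20].

Put $M=(1+L)^{-1}$ and write a basis of $M\mathcal W$ as the columns of a matrix. Choose a set $S'$ of $m-1$ rows whose determinant has the largest modulus. By Cramer's rule, every row is a combination of these rows with coefficients of modulus at most one. With (S1), this gives
$$\|x\|_{S'}\ge\|Mx\|/N\ge N^{-3}\|x\|\qquad(x\in\mathcal W).$$

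Write a unit vector as $x=x'+x''$, with $x'\in\mathcal W$ and $x''\perp\mathcal W$. If $\|x''\|\ge N^{-4}$, then $\|x\|_S^2\ge N^{-8}/\mathcal E_{(m)}$. Otherwise
$$\|x\|_{S'}\ge\tfrac12N^{-3}-N^{-4}/\sqrt{2\delta}\ge N^{-4}.$$
The set $S\cup S'$ has at most $N_D$ nodes, and further drivers only lower the energy. Hence $\mathcal E^*_{\max}\le N^8\max\{1,\mathcal E_{(m)}\}$, and (6) follows from (4). ∎

## References

1. Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, *Nature* **473**, 167 (2011).
2. N. J. Cowan *et al.*, *PLoS ONE* **7**, e38398 (2012).
3. G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu and A.-L. Barabási, *Nature Physics* **11**, 779 (2015).
4. F. Pasqualetti, S. Zampieri and F. Bullo, *IEEE Trans. Control Netw. Syst.* **1**, 40 (2014).
5. T. Penzl, *Systems Control Lett.* **40**, 139 (2000).
6. A. Olshevsky, *Systems Control Lett.* **96**, 45 (2016).
7. Y.-Z. Chen, L.-Z. Wang, W.-X. Wang and Y.-C. Lai, *R. Soc. Open Sci.* **3**, 160064 (2016).
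8. I. Klickstein and F. Sorrentino, arXiv:1808.07146.
9. C. Enyioha, M. A. Rahimian, G. J. Pappas and A. Jadbabaie, arXiv:1410.1830.
10. Z. Yuan *et al.*, *Nature Commun.* **4**, 2447 (2013).
11. L. Ballotta *et al.*, arXiv:2610.09787.
12. B. Bollobás and O. Riordan, *J. Combin. Theory Ser. B* **113**, 236 (2015); arXiv:1209.3691.
13. S. Janson, *Combin. Probab. Comput.* **18**, 205 (2009).
14. N. Fountoulakis and B. Reed, *Random Structures Algorithms* **33**, 68 (2008).
15. J. R. Lee, S. Oveis Gharan and L. Trevisan, *J. ACM* **61**, 37 (2014); arXiv:1111.1055.
16. B. Simon and T. Wolff, *Comm. Pure Appl. Math.* **39**, 75 (1986).
17. J.-M. Combes, F. Germinet and A. Klein, *J. Stat. Phys.* **135**, 201 (2009).
18. D. Burgarth and V. Giovannetti, *Phys. Rev. Lett.* **99**, 100501 (2007).
19. A. Sah, J. Sahasrabudhe and M. Sawhney, *The sparse circular law, revisited*, arXiv preprint (2023).
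20. S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, *Linear Algebra Appl.* **261**, 1 (1997).
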